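# SHARP BOUNDS ON THE COMPONENTS IN THE BACKFITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ansley and Kohn (1994) proved that backfitting converges when each component of an additive model is fitted by least squares with a quadratic penalty. The criterion never increases, but the components can move away from the solution. We determine how far. Suppose that there are $m$ components of dimension at most $p$, updated in a fixed cyclic order, and measure the error in Ansley and Kohn's component norms. The largest factor by which the error can grow, over all designs and all numbers of cycles, is $(2\pi^2)^{-1}m\log\{m\min(m,p)\}+O(m)$. For additive cubic splines, the worst case over sample sizes, designs and smoothing parameters is $\pi^{-2}m\log m+O(m)$. The logarithm disappears in the limit. Under concurvity, two orders of the components give limits that differ by at most $2\cot(\pi/2m)$ times the initial distance to the solution set, and this constant is best possible. Our upper bound also shows that, with infinitely many observations, the components converge whenever a solution exists.

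*Mathematics subject classification*: 62G08, 65F10, 65D10, 47A10.
*Keywords and phrases*: Additive model, backfitting, concurvity, Gauss–Seidel iteration, penalized least squares, power bounded operator, smoothing spline.

## 1. Introduction

Suppose that a vector $y$ of $n$ observations is modelled as $\Gamma_1f_1+\cdots+\Gamma_mf_m$ plus noise, where $m\ge2$, the $f_j$ are unknown functions, and $\Gamma_j$ is a linear map such as evaluation at the design points. The penalized least squares estimates minimize

$$Q(f)=\Big|y-\sum_{j=1}^m\Gamma_jf_j\Big|^2+\sum_{j=1}^m\|f_j\|_{0j}^2, \tag{1.1}$$

where $|\cdot|$ is the Euclidean norm and each penalty is a nonnegative quadratic form. We call any minimizer $\hat f$ a solution. A cycle of the backfitting algorithm minimizes (1.1) over $f_1,\dots,f_m$ in turn, and $f^{(N)}$ denotes the result of $N$ cycles. Buja, Hastie and Tibshirani (1989) proved convergence at the design points. Ansley and Kohn (1994) treated the functions themselves, including the degenerate case, or concurvity, in which there are many solutions.

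The geometric argument of Ansley and Kohn shows that the error never increases in the seminorm defined by the criterion. That seminorm scarcely registers large smooth errors that cancel when the components are added. An additive model is interpreted one component at a time, so we use instead

$$\|f\|^2=\sum_{j=1}^m\|f_j\|_j^2,\qquad \|f_j\|_j^2=\|f_j\|_{0j}^2+|\Gamma_jf_j|^2. \tag{1.2}$$

Here $\|\cdot\|_j$ is the norm that they place on the $j$th component space $F_j$, and like them we assume that it makes $F_j$ a Hilbert space. In the norm (1.2), monotonicity of the criterion bounds the growth of the error only by the square root of a condition number, which is infinite under concurvity.

This paper finds how much can be said without reference to the design. For $1\le p\le\infty$, let $\Lambda(m,p)$ be the supremum of

$$\|f^{(N)}-\hat f\|\big/\|f^{(0)}-\hat f\|$$

over all models with $m$ components and $\dim F_j\le p$, all data, all solutions $\hat f$, all starting values $f^{(0)}\ne\hat f$ and all $N$. Throughout, the constants implied by $O(\cdot)$ are absolute.

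THEOREM 1.1. *For all $m\ge2$ and $1\le p\le\infty$,*

$$\Lambda(m,p)=\frac{m}{2\pi^2}\log\{m\min(m,p)\}+O(m). \tag{1.3}$$

*The same formula holds if the supremum is restricted to unpenalized regressions of full rank, started at zero. The supremum over additive cubic spline models, with the sample size, design and smoothing parameters all free, is $\pi^{-2}m\log m+O(m)$.*

The limit behaves better than the iterates. Theorem 3.2 shows that its distance from the solution nearest to the starting value is at most $\cot(\pi/2m)\sim2m/\pi$ times the initial error. Changing the order of the components moves it by at most twice this amount. Both constants are exact for every $m$.

The logarithm in (1.3) arises because the iterates are essentially partial sums of the coefficients of a bounded analytic function. Landau (1913) showed that, for a function bounded by one in the unit disc, the largest possible $N$th such sum is asymptotic to $\pi^{-1}\log N$. We show that in backfitting the role of $N$ is taken by $\min\{m,(mp)^{1/2}\}$, however many cycles are run. The extremal designs are nearly collinear, and we make no claim about typical designs.

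It has long been known that the limit can depend on the starting value; see Keller (1965) and Buja *et al.* (1989). The growth of the iterates appears as a parameter in the rounding error analysis of Higham and Knight (1993). The distance of the iterates from the solution set likewise enters complexity bounds for cyclic block descent; see Beck and Tetruashvili (2013) and Kamri, Glineur, Hendrickx and Necoara (2025). The closest estimates that we know of without a condition number are those of Reich and Zalas (2023) for cyclic projections. In our setting they make the changes in the components of order $1/N$ for fixed $m$, which does not show that the components are bounded uniformly in $N$ and the design. Oswald (1994) and Sun and Ye (2021) gave lower bounds on the number of cycles, and we follow the latter in perturbing a matrix of ones.

Given the resolvent formula in Section 2, an upper bound of order $m\log m$ also follows from Bakaev's (2003) estimate for Tadmor–Ritt operators; see Schwenninger (2016). That estimate does not give the constant in (1.3), the dependence on $p$, or the lower bound.

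Section 2 proves (1.3) for finite dimensional models with a unique solution. Section 3 removes this restriction, constructs the spline examples and studies the limit. Three technical lemmas are proved in the appendix.

## 2. Nondegenerate Case

For $j=1,\dots,m$, let $F_j$ be a real vector space with a semi-inner product $\langle\cdot,\cdot\rangle_{0j}$, and let $\Gamma_j:F_j\to\mathbb R^n$ be linear. Our standing assumption combines Assumptions 3.1 and 3.2 of Ansley and Kohn (1994).

ASSUMPTION 2.1. Each $F_j$ is a Hilbert space under the norm $\|\cdot\|_j$ in (1.2).

Let $F=F_1\oplus\cdots\oplus F_m$. Define the operator $A$ on $F$ by the blocks $A_{jj}=I$ and $A_{jl}=\Gamma_j^*\Gamma_l$ for $j\ne l$. Then

$$\langle Ae,e\rangle=\Big|\sum_j\Gamma_je_j\Big|^2+\sum_j\|e_j\|_{0j}^2,$$

so $0\le A\le mI$, and $Q(\hat f+e)=Q(\hat f)+\langle Ae,e\rangle$ for any solution $\hat f$. Let $L$ be the strictly lower block triangular part of $A$, and put

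$$K=L-L^*,\qquad C=I+K.$$

A cycle of backfitting is a block Gauss–Seidel step. Because $2(I+L)=C+A$, it multiplies the error by

$$G=I-(I+L)^{-1}A=(C+A)^{-1}(C-A). \tag{2.1}$$

Updating one component reduces $Q$ by the squared norm of the change. With $e=f^{(0)}-\hat f$ we therefore have

$$\|G^Ne-G^{N+1}e\|^2=Q(f^{(N)})-Q(f^{(N+1)})\le m\|e\|^2. \tag{2.2}$$

The order of the components enters (2.1) only through the skew-adjoint operator $K$. To describe it, let $\Sigma$ be the $m\times m$ matrix with entries $\Sigma_{jl}=\operatorname{sgn}(j-l)$. Put $\iota=(1,\dots,1)'\in\mathbb R^m$ and $\kappa=\cot(\pi/2m)$, and define $c,s\in\mathbb R^m$ by

$$c_j+is_j=(2/m)^{1/2}\exp\{i\pi(j-\tfrac12)/m\}.$$

LEMMA 2.1.

(i) *The eigenvalues of $i\Sigma$ are $\cot\{(2k-1)\pi/2m\}$, $k=1,\dots,m$. The vectors $c$ and $s$ are orthonormal, with $\iota'c=0$, $\Sigma c=\kappa s$ and $\Sigma s=-\kappa c$.*

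(ii) *We have $\|K\|\le\kappa$ and $\|C\|\le\csc(\pi/2m)$.*

(iii) *If $F$ is finite dimensional and $V=\min\{m,(3\dim F)^{1/2}\}$, then $K=K_1+K_2$ with $\|K_1\|\le V$ and $\operatorname{rank}K_2\le V$.*

The constant in (ii) is that of Pick's (1922) inequality. Part (iii) is a form of the weak type estimate for triangular operators; see Gohberg and Krein (1970). A short proof of the lemma is in the appendix.

For the rest of this section we add

ASSUMPTION 2.2. $F$ is finite dimensional and $A$ is positive definite.

We extend all operators to the complexification of $F$. By (2.1),

$$(C+A)(\zeta I-G)=(\zeta-1)C+(\zeta+1)A.$$

The right side is invertible for $|\zeta|\ge1$. This is clear at $\zeta=1$, and elsewhere it follows from $C+C^*=2I$ and $\operatorname{Re}\{(\zeta+1)/(\zeta-1)\}\ge0$. Hence $G^N$ tends to zero geometrically. Define

$$S_N=G^N(C+A)^{-1},\qquad R(\tau)=(C-i\tau A)^{-1}\quad(\tau\in\mathbb R).$$

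With $\zeta=e^{i\theta}\ne1$ and $\tau=\cot(\theta/2)$, we obtain

$$S_NC=\tfrac12(G^N+G^{N+1}),\qquad \sum_{N=0}^\infty\zeta^{-N-1}S_N=\frac{R(\tau)}{\zeta-1}. \tag{2.3}$$

Since $K-i\tau A$ is skew-adjoint, $U=2R-I$ is unitary. In particular, $\|R\|\le1$ and $RR^*=\frac12(R+R^*)$. The next lemma limits the oscillation of $R$, whatever the eigenvalues of $A$.

LEMMA 2.2. *For all unit vectors $b_1,b_2$ and all $\tau_0>0$,*

$$\int_{\tau_0\le|\tau|\le3\tau_0}\Big|\frac{d}{d\tau}\langle R(\tau)b_1,b_2\rangle\Big|\,d\tau\le80V.$$

We defer its proof to the appendix and deduce the upper bound.

LEMMA 2.3. *For every $N\ge0$, $\ \|G^N\|\le\pi^{-2}m\log V+O(m)$.*

PROOF. Put $\nu=N+1$ and

$$q(\zeta)=\frac1\nu\sum_{k=0}^N\zeta^{-k},\qquad H(\zeta)=\frac{\zeta^\nu-q(\zeta)}{\zeta-1}=\frac1\nu\sum_{k=0}^N\sum_{l=-k}^N\zeta^l.$$

On the unit circle $H$ has mean one, $|H|\le2\nu$, and $|q|\le2/(\nu|\zeta-1|)$. Taking Fourier coefficients in (2.3) gives

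$$S_N=\frac1{2\pi}\int_{-\pi}^{\pi}HR\,d\theta=\frac12I+\frac1{4\pi}\int_{-\pi}^{\pi}HU\,d\theta.$$

The ranges $|\theta|<1/\nu$ and $|\theta|>1$ contribute $O(1)$ in norm. On the remaining range, the term containing $q$ contributes $O(1)$, and $1/(\zeta-1)=1/(i\theta)+O(1)$. Thus

$$S_N=\frac1{4\pi i}\int_{1/\nu\le|\theta|\le1}e^{i\nu\theta}\,U\,\frac{d\theta}{\theta}+O(1). \tag{2.4}$$

The part of (2.4) with $|\theta|\le V/\nu$ has norm at most $(2\pi)^{-1}\log V$. Cut the rest at the points $\pm2^kV/\nu$, $k\ge0$. On each piece $|\tau|$ varies by a factor less than three. By Lemma 2.2, the function $\langle Ub_1,b_2\rangle$, which is bounded by one, has variation $O(V)$ there. Integration by parts shows that a piece starting at $|\theta|=2^kV/\nu$ contributes $O(2^{-k})$, uniformly in the unit vectors $b_1,b_2$. Therefore

$$\|S_N\|\le(2\pi)^{-1}\log V+O(1).$$

By (2.2) and (2.3), $\|G^N\|\le\|S_N\|\,\|C\|+\frac12m^{1/2}$. The result follows because $\|C\|\le2m/\pi+O(1)$ and $V\le m$. ∎

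To attain this bound we need the phase of $U$ to cancel that of $e^{i\nu\theta}/\theta$ in (2.4) over a long range. We arrange this with a family of resonators, as in Foster's (1924) synthesis of electrical networks. Their frequencies will be the integers shifted by one quarter.

EXAMPLE 2.1. Nearly identical regressions. Let $1\le p\le m$ and $d=\lfloor(mp)^{1/2}/20\rfloor$, and suppose that $d\ge2$. In this example $\mathbb R^m\otimes\mathbb R^p$ carries its Euclidean inner product.

We first choose a subspace. Let $r=\lceil d/p\rceil$, and compress $i\Sigma$ to the orthogonal complement of $\iota,c,s$. By Lemma 2.1(i) and interlacing, the $r$ largest eigenvalues of the compression are at least $\cot\{(2r+5)\pi/2m\}$. Since

$$d(2r+5)\le2d^2/p+7d<m/2,$$

they are at least $\cot(\pi/4d)\ge d$. Take the real canonical form of the compression of $\Sigma$, and use it in each of the $p$ copies of $\mathbb R^m$. This supplies $rp\ge d$ mutually orthogonal invariant planes, from which we select $W_1,\dots,W_d$.

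Let $b=c\otimes(1,0,\dots,0)'$, let $W$ be the span of $b$ and these planes, and let $P$ be the orthogonal projection onto $W$. Because $\Sigma c=\kappa s$, the compression of $\Sigma\otimes I_p$ to $W$ is

$$K_W=0\oplus q_1J\oplus\cdots\oplus q_dJ,\qquad q_k\ge d,$$

where $J$ is a rotation through a right angle. Also, $\iota\iota'\otimes I_p$ vanishes on $W$.

Next choose a unit vector $\phi_k\in W_k$ and set

$$\omega_k=k-\tfrac14,\qquad \delta_k=\frac{\omega_k}{q_k},\qquad a_k=\delta_k(1+q_k^2),\qquad \epsilon_k=\Big(\frac{2}{\pi a_k}\Big)^{1/2}.$$

Note that $0<\delta_k\le k/d$. Define a positive semidefinite matrix $B$, zero on $W^\perp$, by

$$z'Bz=\sum_{k=1}^da_k|z_k-\epsilon_kz_0\phi_k|^2,\qquad z=z_0b+\sum_{k=1}^d z_k,\quad z_k\in W_k.$$

For $\omega>0$ put

$$\rho(\omega)=b'\{I+K_W+B/(i\omega)\}^{-1}b,$$

with the inverse taken on $W$. Then $|\rho|\le1$, and the appendix proves

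LEMMA 2.4. *For $1\le\omega\le d/2$, $\ \operatorname{Re}\rho(\omega)=\frac12(1+\sin2\pi\omega)+O(1/\omega+\omega/d)$.*

We can now specify the regression. For small $\eta>0$, choose $X=(X_1,\dots,X_m)$, each block having $p$ columns, so that

$$X'X=\tilde A=\iota\iota'\otimes I_p+\eta(I-P)+\eta^2B+\eta^3I. \tag{2.5}$$

Take $F_j=\mathbb R^p$ and $\Gamma_j=X_j$, with no penalty. Assumptions 2.1 and 2.2 hold.

Let $D$ and $\tilde L$ be the block diagonal and strictly lower block triangular parts of $\tilde A$, and put $\tilde C=D+\tilde L-\tilde L'$. Then $\|f\|^2=f'Df$, $A=D^{-1}\tilde A$ and $C=D^{-1}\tilde C$. Consequently (2.3) holds with $\tilde C$ in place of $C$ and with

$$\tilde S_N=G^N(\tilde C+\tilde A)^{-1},\qquad \tilde R=(\tilde C-i\tau\tilde A)^{-1}$$

in place of $S_N$ and $R$. Since $D\ge I$, the Euclidean norm of $\tilde R$ is at most one. As $\eta\to0$, we have $D\to I$ and $\tilde C\to I+\Sigma\otimes I_p$.

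Put $h=2\eta^2$ and $\theta=h\omega$, so that $\eta^2\tau\to1/\omega$ for fixed $\omega>0$. The vector $u=\tilde Rb$ is bounded and satisfies $(\tilde C-i\tau\tilde A)u=b$. Taking the inner product with $u$ shows that $\tau\eta|(I-P)u|^2$ is bounded, and hence $(I-P)u\to0$. Applying $P$ to the same equation gives

$$P\tilde Cu-i\tau(\eta^2B+\eta^3P)u=b.$$

Every limit point of $u$ therefore lies in $W$ and solves $\{I+K_W+B/(i\omega)\}u=b$. This proves

$$b'\tilde Rb\to\rho(\omega)\qquad(\eta\to0). \tag{2.6}$$

It remains to return to the iterates. The numbers $\sigma_N=b'\tilde S_Nb$ are real. With $t_N=(N+\frac12)h$, formula (2.3) gives

$$\frac{h\operatorname{Re}(b'\tilde Rb)}{2\sin(h\omega/2)}=h\sum_{N=0}^\infty\sigma_N\sin(t_N\omega).$$

Let $\Omega=d/2$, multiply by $(1-\omega/\Omega)\sin2\pi\omega$, and integrate over $(0,\Omega)$. The right side becomes

$$\frac h2\sum_{N=0}^\infty\sigma_N\{\Phi(t_N-2\pi)-\Phi(t_N+2\pi)\},\qquad \Phi(t)=\frac{1-\cos\Omega t}{\Omega t^2}.$$

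The Fejér kernel $\Phi$ is even and nonnegative, with integral $\pi$. By convergence of its Riemann sums, the last expression is at most $\{\pi/2+o(1)\}\sup_N|\sigma_N|$. Dominated convergence, (2.6) and Lemma 2.4 now yield

$$\begin{aligned}
\liminf_{\eta\to0}\ \sup_N|\sigma_N|&\ge\frac2\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\frac{\sin2\pi\omega}{\omega}\operatorname{Re}\rho(\omega)\,d\omega\\
&=\frac1\pi\int_1^\Omega\frac{\sin2\pi\omega+\sin^22\pi\omega}{\omega}\,d\omega+O(1)=\frac{\log d}{2\pi}+O(1).
\end{aligned}$$

Finally let $e=\tilde C^{-1}b$. Since $(I+\Sigma)^{-1}c=(c-\kappa s)/(1+\kappa^2)$, we have $\|e\|\to\sin(\pi/2m)$. Also $\frac12(G^N+G^{N+1})e=\tilde S_Nb$, and this vector has norm at least $|\sigma_N|$. For all sufficiently small $\eta$, therefore,

$$\sup_N\frac{\|G^Ne\|}{\|e\|}\ge\frac m{\pi^2}\log d-O(m)=\frac m{2\pi^2}\log(mp)-O(m). \tag{2.7}$$

The initial error is $e$ if $y=-Xe$ and the algorithm starts at zero.

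When $d<2$, both $m$ and $p$ are bounded, and the lower bound in (2.7) is trivial after enlarging the absolute constant. When $p>m$ we use the example with $p=m$. Together with Lemma 2.3, this gives

THEOREM 2.1. *Over models satisfying Assumptions 2.1 and 2.2 with $\dim F_j\le p$, and over all $N$, the supremum of $\|G^N\|$ is given by the right side of* (1.3). *The lower bound holds for unpenalized regressions started at zero.*

Every positive definite matrix has the form $X'X$, and rescaling the columns of $X$ does not change the model. The case $p=1$ thus gives the following statement about the ordinary Gauss–Seidel method.

COROLLARY 2.1. *Let $A$ range over the real symmetric positive definite $m\times m$ matrices with unit diagonal, and let $G$ be the Gauss–Seidel iteration matrix of $A$. In the spectral norm,*

$$\sup_A\sup_N\|G^N\|=\frac{m\log m}{2\pi^2}+O(m).$$

The logarithm depends on always cycling in the same direction. Put $M=I+L$. A forward cycle followed by a backward cycle multiplies the error by $G_s=I-(MM^*)^{-1}A$. Since $MM^*=A+LL^*$, the operator $M^*G_s(M^*)^{-1}=I-M^{-1}A(M^*)^{-1}$ is a self-adjoint contraction. From $M=\frac12(C+A)$ we then get $\|G_s^N\|\le\|M\|\,\|M^{-1}\|\le2m$.

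## 3. Degenerate Case

We now drop Assumption 2.2. We also allow the observation space $\mathbb R^n$ to be replaced by any real Hilbert space. This includes backfitting by conditional expectations in $L^2$, as in Breiman and Friedman (1985). A solution always exists when $n$ is finite, but need not exist in general.

THEOREM 3.1. *Suppose that Assumption 2.1 holds, with observations in a real Hilbert space and $\dim F_j\le p\le\infty$.*

(i) *For every solution $\hat f$, every starting value and every $N$,*

$$\|f^{(N)}-\hat f\|\le\Big[\frac m{2\pi^2}\log\{m\min(m,p)\}+O(m)\Big]\|f^{(0)}-\hat f\|.$$

(ii) *The sequence $f^{(N)}$ converges in $F$ if and only if a solution exists, and its limit is then a solution.*

PROOF. Fix $N$ and replace $F_j$ by the span of $\hat f_j,f_j^{(0)},\dots,f_j^{(N)}$. The first $N$ cycles are unchanged and $\hat f$ is still a solution. We may thus suppose that $F$ is finite dimensional and, after projecting $y$, that $n$ is finite.

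For $0<t<1$, replace $\Gamma_j$ by $t^{1/2}\Gamma_j$ and add $(1-t)|\Gamma_jf_j|^2$ to the $j$th penalty. This preserves the norms and changes $A$ to the positive definite operator $tA+(1-t)I$. Apply Lemma 2.3 and let $t\to1$ to obtain (i).

If a solution exists, then $G$ is power bounded by (i). By the mean ergodic theorem, $F$ is the direct sum of $\ker(I-G)=\ker A$ and the closure of the range of $I-G$. By (2.2), $G^N(I-G)e\to0$ for every $e$. Hence $G^N$ tends strongly to zero on the second summand, and $f^{(N)}$ converges to a solution. Conversely, any limit of the iterates is a fixed point of a cycle. It therefore satisfies the normal equations and minimizes $Q$. ∎

Part (ii) requires no compactness, and does not require the sum of the ranges of the $\Gamma_j$ to be closed. Part (i) and Theorem 2.1 establish (1.3). The next example completes the proof of Theorem 1.1.

EXAMPLE 3.1. Additive cubic splines. Here $F_j$ consists of the functions on $[0,1]$ with a square integrable second derivative, $\Gamma_j$ evaluates at $x_{1j},\dots,x_{nj}$, and $\|f_j\|_{0j}^2=\lambda_j^{-1}\int(f_j'')^2$. Assumption 2.1 holds provided that no covariate is constant. We show that these models approximate Example 2.1 with $p=m$.

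Fix a regression from that example, its solution $\beta=(\beta_1,\dots,\beta_m)$, and a number of cycles $N$ at which the lower bound (2.7) holds. All iterations start at zero. Let $(\xi_1,\dots,\xi_m)$, with $\xi_j\in\mathbb R^p$, be normal with mean zero and covariance $X'X$. Then

$$\mathsf E(\xi_l'\beta_l\mid\xi_j)=\xi_j'(X_j'X_j)^{-1}X_j'X_l\beta_l.$$

Backfitting $\sum_j\xi_j'\beta_j$ by conditional expectations therefore reproduces the regression iterates, with the same norms.

Partition $\mathbb R^p$ into finitely many sets of positive measure, at least two, and label them by distinct points of $[0,1]$. Let $x_j$ be the label of the set containing $\xi_j$, and put $g_j=\mathsf E(\xi_j'\beta_j\mid x_j)$. Along a refining sequence of partitions that generates the Borel sets, $\mathsf E(\cdot\mid x_j)$ converges strongly to $\mathsf E(\cdot\mid\xi_j)$. Thus $g_j\to\xi_j'\beta_j$ in $L^2$. Likewise, the first $N$ cycles for the response $\sum_j g_j$ and the covariates $x_j$ converge to those above.

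Fix a sufficiently fine partition. Since $X'X$ is positive definite, every combination of labels has positive probability. Approximate these probabilities by positive fractions with a common denominator $n$, and recentre the $g_j$. We obtain a design with $n$ observations and data $y=\sum_j\Gamma_jg_j$. Up to the common factor $n^{1/2}$, the norms of the $g_j$ and of the errors after $N$ cycles change arbitrarily little.

Now let every $\lambda_j\to\infty$. Each spline smoother tends to the operation of averaging within labels, so the fitted values in the first $N$ cycles converge to those just described. All solutions lie in the finite dimensional space of natural splines with knots at the labels. On its subspace of centred components, $|\sum_j\Gamma_jf_j|^2$ is positive definite, because every combination of labels occurs. The centred solution therefore tends to the splines interpolating the $g_j$, and its penalty tends to zero.

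The norm (1.2) is at least the norm of the componentwise fitted values. Hence the spline model has an error ratio of at least $\pi^{-2}m\log m-O(m)$. Theorem 3.1(i) gives the matching upper bound.

We turn to the solution that backfitting selects. By (2.1), $(C+A)G=C-A$, and taking inner products with elements of $\ker A$ shows that

$$\langle Cf^{(N)},z\rangle=\langle Cf^{(0)},z\rangle\qquad(z\in\ker A). \tag{3.1}$$

The same holds for the limit $f^{(\infty)}$. Let $f^\dagger$ be the solution nearest to $f^{(0)}$, and put $e=f^{(0)}-f^\dagger$ and $z=f^{(\infty)}-f^\dagger$. Then $z\in\ker A$ and $e\perp\ker A$, so

$$\|z\|^2=\langle Cz,z\rangle=\langle Ce,z\rangle=\langle Ke,z\rangle\le\kappa\|e\|\,\|z\|.$$

Since $f^\dagger$ does not depend on the order of the components, we have proved the inequalities in the following theorem.

THEOREM 3.2. *Suppose that Assumption 2.1 holds and that a solution exists. Let $f^\dagger$ be the solution nearest to $f^{(0)}$.*

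(i) *The backfitting limit satisfies $\|f^{(\infty)}-f^\dagger\|\le\cot(\pi/2m)\,\|f^{(0)}-f^\dagger\|$.*

(ii) *The limits obtained from $f^{(0)}$ with any two cyclic orders differ in norm by at most $2\cot(\pi/2m)\,\|f^{(0)}-f^\dagger\|$.*

(iii) *Neither constant can be reduced for any $m\ge2$. This remains true for additive cubic splines started at zero, with any prescribed $n>m$ and any prescribed smoothing parameters.*

Part (iii) is established by our last example.

EXAMPLE 3.2. Reversing the order. Choose an $n\times m$ matrix $X$ with centred columns such that

$$X'X=\iota\iota'+\eta(I-cc'),\qquad\eta>0.$$

Its null space is spanned by $c$. Take design points $x_{ij}=\frac12+aX_{ij}$, with $a>0$ small enough that they lie in $[0,1]$. Put $\ell(x)=(x-\frac12)/a$ and $y=Xs$. The minimum of the spline criterion is zero, and the solutions are

$$f_j=\alpha_j+(s_j+tc_j)\ell,\qquad \sum_j\alpha_j=0,\quad t\in\mathbb R.$$

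Let $D$ be the diagonal part of $X'X$, and let $\tilde K$ have entries $\operatorname{sgn}(j-l)(X'X)_{jl}$. As $\eta\to0$, we have $D\to I$ and $\tilde K\to\Sigma$. The solution nearest to zero has $\alpha=0$ and $t=-c'Ds/c'Dc\to0$, so its norm tends to one.

A spline smoother preserves the sample mean, so backfitting from zero also has $\alpha=0$ in the limit. Applying (3.1) with $z_j=c_j\ell$ gives

$$c'(D\pm\tilde K)(s+tc)=0,$$

with the upper sign for the order $1,\dots,m$ and the lower sign for its reverse. Since $c'\Sigma s=-\kappa$ and $c'\tilde Kc=0$, it follows that $t\to\pm\kappa$. The two vectors of slopes tend to $s+\kappa c$ and $s-\kappa c$, which proves Theorem 3.2(iii). With ten components, for instance, the two answers can be more than twelve times as far apart as the smallest solution is from zero.

## Appendix: Proofs

PROOF OF LEMMA 2.1. Let $\vartheta=(2k-1)\pi/m$ and $v_j=e^{i(j-1/2)\vartheta}$. Summing two geometric series and using $e^{im\vartheta}=-1$, we find

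$$(\Sigma v)_j=\frac{e^{i(j-1)\vartheta}+e^{ij\vartheta}}{2i\sin(\vartheta/2)}=-i\cot(\vartheta/2)\,v_j.$$

This gives the eigenvalues and, for $k=1$, the formulae for $\Sigma c$ and $\Sigma s$. For $k=1$ we also have $\sum_j v_j^2=0$, so $c$ and $s$ are orthonormal. Finally $c_{m+1-j}=-c_j$, so $\iota'c=0$.

For (ii), let $\Gamma$ be the block diagonal operator with blocks $\Gamma_j$. It is a contraction by (1.2), and $K=\Gamma^*(\Sigma\otimes I)\Gamma$. Thus $\|K\|\le\kappa$, and $\|C\|^2=1+\|K\|^2\le\csc^2(\pi/2m)$.

For (iii), if $V=m$ we take $K_2=0$. Otherwise $V^2=3\dim F$. For $t\ge0$ the operator $T_t=VI+tA+K$ has positive definite Hermitian part, and so does its inverse. Hence

$$\frac{d}{dt}\log|\det T_t|=\operatorname{Re}\operatorname{tr}(AT_t^{-1})\ge0.$$

Now $T_1=(V+1)I+2L$ is block triangular. If $r$ singular values of $K$ exceed $V$, then

$$2^{r/2}\le|\det(I+K/V)|\le(1+1/V)^{\dim F}\le e^{V/3}.$$

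Thus $r\le2V/(3\log2)\le V$. Take $K_2$ to be the part of $K$ belonging to those singular values. ∎

PROOF OF LEMMA 2.2. Let $\mathcal T=\{\tau:\tau_0\le|\tau|\le3\tau_0\}$. We show that, for every unit vector $b$,

$$\int_{\mathcal T}\|A^{1/2}R(\tau)b\|^2\,d\tau\le80V. \tag{A.1}$$

The argument uses only that $A$ is positive definite and that $K$ is skew-adjoint with the splitting of Lemma 2.1(iii). It therefore applies also to $R^*$, which results from changing the signs of $K$ and $\tau$. Since $dR/d\tau=iRAR$, the lemma follows from (A.1) by the Cauchy–Schwarz inequality.

We begin with a spectral averaging identity, of the kind used by Combes and Hislop (1994):

$$\int_{-\infty}^\infty\|R(\tau)^*Ax\|^2\,d\tau=\pi\langle Ax,x\rangle. \tag{A.2}$$

To verify it, put $T=A^{-1/2}CA^{-1/2}$, whose eigenvalues lie in the open right half-plane. Because $RR^*=\frac12(R+R^*)$, the integrand equals $\operatorname{Re}\langle(T-i\tau I)^{-1}A^{1/2}x,A^{1/2}x\rangle$. Closing the contour in the left half-plane shows that the principal value of $\int(T-i\tau I)^{-1}d\tau$ is $\pi I$. This proves (A.2).

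Introduce the inner product

$$[u,v]=\tau_0\langle Au,v\rangle+V\langle u,v\rangle.$$

Let $x_1,\dots,x_r$ be a $[\cdot,\cdot]$-orthonormal basis of the $[\cdot,\cdot]$-orthogonal complement of $\ker K_2^*$. Then $r\le V$. For $\tau\in\mathcal T$, let $u=R(\tau)b$, so that $\|u\|\le1$, and let $w$ be the $[\cdot,\cdot]$-projection of $u$ onto $\ker K_2^*$.

From $i\tau Au=Cu-b$ we obtain

$$\tau_0|\langle Au,w\rangle|\le|\langle u+K_1u-b,w\rangle|\le(V+2)\|w\|.$$

Since $V\ge1$, this gives $[w,w]=[u,w]\le4V\|w\|\le4V^{1/2}[w,w]^{1/2}$. Hence $[w,w]\le16V$.

For the remaining coordinates,

$$|[u,x_k]|\le\tau_0\|R^*Ax_k\|+V|\langle u,x_k\rangle|.$$

The functional $x\mapsto V\langle x,u\rangle$ has norm at most $V^{1/2}$ with respect to $[\cdot,\cdot]$, so $\sum_kV^2|\langle u,x_k\rangle|^2\le V$. Consequently

$$\tau_0\|A^{1/2}u\|^2\le[u,u]\le18V+2\tau_0^2\sum_{k=1}^r\|R^*Ax_k\|^2.$$

Integrate over $\mathcal T$, which has length $4\tau_0$, and use (A.2) together with $\tau_0\langle Ax_k,x_k\rangle\le1$. The integral in (A.1) is at most $72V+2\pi r\le80V$. ∎

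PROOF OF LEMMA 2.4. Put $\mu=i\omega$ and $C_k=I+q_kJ$. Write the solution of $(I+K_W+B/\mu)u=b$ as $u=\rho b+\sum_k u_k$, and let $w_k=u_k-\epsilon_k\rho\phi_k$. The equations are

$$C_ku_k+\frac{a_k}{\mu}w_k=0,\qquad \rho-\sum_{k=1}^d\epsilon_k\frac{a_k}{\mu}\phi_k'w_k=1.$$

The first gives $w_k/\mu=-\epsilon_k\rho(\mu I+a_kC_k^{-1})^{-1}\phi_k$, where $a_kC_k^{-1}=\delta_kI-\omega_kJ$. Substituting in the second and using $\epsilon_k^2a_k=2/\pi$, we find $\rho=1/(1+\psi)$, with

$$\psi=\frac1{\pi i}\sum_{k=1}^d\Big(\frac1{\omega-\omega_k-i\delta_k}+\frac1{\omega+\omega_k-i\delta_k}\Big). \tag{A.3}$$

Let $l$ be an integer nearest to $\omega+\frac14$, so that $1\le l\le d$, and put $\xi=\omega+\frac14-i\delta_l$. We compare the sum in (A.3) with

$$\pi\cot\pi\xi=\frac1\xi+\sum_{k=1}^\infty\Big(\frac1{\xi-k}+\frac1{\xi+k}\Big).$$

The first fractions agree when $k=l$. For the other $k\le d$, their differences have total modulus at most

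$$\sum_{k\le d,\ k\ne l}\frac{4(k+l)}{d(k-l)^2}=O\Big(\frac{\omega+\log d}{d}\Big).$$

The second fractions differ by $O\{(\omega+k)^{-2}\}$. These differences, together with $1/\xi$, contribute $O(1/\omega)$. The paired terms with $k>d$ contribute $O(\omega/d)$, because $\omega\le d/2$. Since $(\log d)/d\le d^{-1/2}\le1/\omega+\omega/d$, we conclude that

$$\psi=-i\cot\pi\xi+O(1/\omega+\omega/d).$$

Both $\psi$ and $-i\cot\pi\xi$ have positive real part, and $z\mapsto1/(1+z)$ has Lipschitz constant one on the right half-plane. Moreover,

$$\frac1{1-i\cot\pi\xi}=\frac12\big(1-e^{-2\pi i\xi}\big)=\frac12\big(1+ie^{-2\pi i\omega}e^{-2\pi\delta_l}\big).$$

Taking real parts and using $\delta_l=O(\omega/d)$ completes the proof. ∎

## References

Ansley, C. F. & Kohn, R. (1994), 'Convergence of the backfitting algorithm for additive models', *J. Austral. Math. Soc. Ser. A* **57**, 316–329.

Bakaev, N. Yu. (2003), 'Constant size control in stability estimates under some resolvent conditions', *Numer. Methods Program.* **4**, 348–357.

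Beck, A. & Tetruashvili, L. (2013), 'On the convergence of block coordinate descent type methods', *SIAM J. Optim.* **23**, 2037–2060.

Breiman, L. & Friedman, J. H. (1985), 'Estimating optimal transformations for multiple regression and correlation', *J. Amer. Statist. Assoc.* **80**, 580–598.

Buja, A., Hastie, T. & Tibshirani, R. (1989), 'Linear smoothers and additive models (with discussion)', *Ann. Statist.* **17**, 453–555.

Combes, J.-M. & Hislop, P. D. (1994), 'Localization for some continuous, random Hamiltonians in $d$-dimensions', *J. Funct. Anal.* **124**, 149–180.

Foster, R. M. (1924), 'A reactance theorem', *Bell System Tech. J.* **3**, 259–267.

Gohberg, I. C. & Krein, M. G. (1970), *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, Providence.

Higham, N. J. & Knight, P. A. (1993), 'Finite precision behavior of stationary iteration for solving singular systems', *Linear Algebra Appl.* **192**, 165–186.

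Kamri, Y., Glineur, F., Hendrickx, J. M. & Necoara, I. (2025), 'On the worst-case analysis of cyclic block coordinate descent type algorithms', arXiv:2507.16675.

Keller, H. B. (1965), 'On the solution of singular and semidefinite linear systems by iteration', *SIAM J. Numer. Anal.* **2**, 281–290.

Landau, E. (1913), 'Abschätzung der Koeffizientensumme einer Potenzreihe', *Arch. Math. Phys.* **21**, 42–50, 250–255.

Oswald, P. (1994), 'On the convergence rate of SOR: a worst case estimate', *Computing* **52**, 245–255.

Pick, G. (1922), 'Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen', *Z. Angew. Math. Mech.* **2**, 353–357.

Reich, S. & Zalas, R. (2023), 'Polynomial estimates for the method of cyclic projections in Hilbert spaces', arXiv:2205.13843.

Schwenninger, F. L. (2016), 'Functional calculus estimates for Tadmor–Ritt operators', *J. Math. Anal. Appl.* **439**, 103–124.

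Sun, R. & Ye, Y. (2021), 'Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version', *Math. Program.* **185**, 487–520.
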